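# What Determines the Cost of Dictionary Reuse in a Composable Attention Cache?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed attention prefix can share key and value components, but it must retain the mass needed to merge with later tokens. For two fixed dictionaries and exact composition, the component count is known to be a nonnegative rank. We let the state learn arbitrary dictionaries, nest positive sums and products to any depth, and make a small error on queries of norm at most $r$. The keys are product-quantized, and their $L$ codes form a nondegenerate bounded-degree Markov field of treewidth $w$. Every composable state then has size $\exp(\Omega(\min\{w,r^2\}))$. Up to a constant in the exponent and a polynomial factor, this is attained for every such field when $r^2\ge w$, and at every radius when interactions are weak. Token caches, including synthetic ones, need $\exp(\Theta(\min\{L,r\sqrt L\}))$ entries at fixed tolerance. Under weak dependence, reuse therefore replaces the largest attention score by the score variance in the exponent. The same weak caches have polynomial-size positive states for their standalone output, so composition can have an exponential price.

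## 1 Introduction

A prefix summary stays in use while new tokens arrive. Each query has to weigh it against those tokens, so the summary must supply a mass as well as an output. Anonymous (2026) asks when shared key and value components make such a summary small. For two fixed dictionaries, that paper identifies the exact positive component count with the nonnegative rank of the occupancy matrix. It also gives a $4\times4$ obstruction that survives a small error. Both results leave out compressors that choose different dictionaries.

Choosing the dictionaries can remove dependence altogether. Gaussian keys with covariance $\sum_j b_jb_j^\top$ have partition $\prod_j\exp((q^\top b_j)^2/2)$. On a bounded query set this is approximated by $\prod_j\cosh(q^\top b_j/\sqrt M)^M$. That state consists of two-row dictionaries, each squared $\log_2M$ times, however the original coordinates interact. A lower bound must therefore explain why no such change of dictionary exists.

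Approximation raises a second question. A token coreset has size exponential in the largest score (Liberty et al., 2026). Exact contraction is exponential in the treewidth of the dependence graph. If both are large, can dictionary reuse still help?

We answer both questions for quantized keys with local dependence. The state may use any real keys and any depth. Its size is governed by the smaller of the treewidth and the squared query radius.

**Contributions.** Theorem 1 gives the matching exponents. Its lower bound rests on a rigidity theorem valid for every occupancy: learned dictionaries must split along the original code blocks (Theorem 2). Its upper bound rests on an exact mixture of products that all preserve the single-code marginals (Theorem 3). Theorems 4 and 5 determine what changes when reuse is forbidden or composition is dropped.

## 2 Cache State and Representation Class

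Fix a codebook $\mathcal C=\{c_1,\dots,c_m\}$ of $m\ge2$ distinct unit vectors in $\mathbb R^s$. We assume that it is *rectangle-free*:

$$c_a+c_{a'}=c_b+c_{b'}\quad\Longrightarrow\quad\{a,a'\}=\{b,b'\}.\tag{1}$$

Signs $\{\pm1\}$, orthonormal dictionaries and generic spherical codebooks all qualify. Let $\sigma\le2$ be the least nonzero value of $\|c_a+c_{a'}-c_b-c_{b'}\|$.

A token is a string $a\in[m]^L$ with

$$k(a)=(c_{a_1},\dots,c_{a_L})\in\mathbb R^{sL},\qquad v(a)=\sum_jy_j(a_j)\in\mathbb R^p,\qquad\|v(a)\|\le1.$$

The occupancy $W(a)\ge0$ is its weight, and $\mu=W/\sum W$. The partition and numerator are

$$Z(q)=\sum_aW(a)e^{q^\top k(a)},\qquad N(q)=\sum_aW(a)e^{q^\top k(a)}v(a).$$

With an exact weighted tail $T$, the output is $(N+N_T)/(Z+Z_T)$. Queries satisfy $\|q\|\le r$, so the largest score is $r\sqrt L$.

**Positive states.** A *positive state* is a directed acyclic circuit. Each leaf is a token with a positive weight, an arbitrary real key and an arbitrary value. Each other gate takes the union or the product of two inputs:

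$$(Z_1+Z_2,\ N_1+N_2)\qquad\text{or}\qquad(Z_1Z_2,\ N_1Z_2+Z_1N_2).$$

A product represents all pairs of tokens, with keys and values added and weights multiplied. Gates may be reused. The size is the number of gates, including leaves. Weighted subsets, centroids, dense occupancy, pair indices and the positive factorizations of Anonymous (2026) are all positive states.

**Construction and prediction access.** Construction is unrestricted. Prediction sees the state, the query and the tail. A state is *$\varepsilon$-composable* if its Euclidean output error is at most $\varepsilon$ for all $\|q\|\le r$ and all tails with values in the unit ball. Let $S_+$ be the least size of such a state. Let $S_{\rm tok}$ be the least number of leaves in such a state that is a plain list of weighted tokens.

**Dependent occupancy.** Let $G$ be a graph on $[L]$ with degrees at most $\Delta$, where $\Delta\ge1$. A strictly positive occupancy is *$\gamma$-Markov on $G$* if both of the following hold.

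1. Given all other codes, the law of $a_j$ depends only on the neighbors of $j$, and it gives every symbol probability at least $\gamma$.
2. For each neighbor $i$ of $j$, some two configurations differing only at $i$ give conditional laws of $a_j$ that differ by at least $\gamma$ in some entry.

The second condition excludes edges that carry no dependence. The occupancy is *$\beta$-weak* if

$$W(a)=\prod_j\lambda_j(a_j)\prod_{ij\in E(G)}\bigl(1+\phi_{ij}(a_i,a_j)\bigr),\qquad\lambda_j>0,\quad|\phi_{ij}|\le\beta.$$

Put $\beta_0=1/(5760m^2\Delta^4)$. The positive constants $c,C,r_0,\varepsilon_0$ depend only on $\mathcal C$, $\Delta$ and $\gamma$. The values of $c$ and $C$ may change between lines.

## 3 Treewidth and query radius determine positive complexity

**Theorem 1 (Size of a composable positive state).** *Let $W$ be $\gamma$-Markov on a graph of treewidth $w$. Let $r\ge r_0$ and*

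$$0<\varepsilon\le\varepsilon_0\min\{1,\ r^2w/L\}.\tag{2}$$

*(a) $S_+\ge c\exp(c\min\{w,r^2\})$.*

*(b) An exact positive state has size at most $3Lm^{w+1}$.*

*(c) If $W$ is also $\beta$-weak with $\beta\le\beta_0$, then $S_+\le e^{C\beta r^2}(rL/\varepsilon)^C$.*

*Consequently, if $r^2\ge w$ or $W$ is $\beta_0$-weak,*

$$c\min\{w,r^2\}-C\ \le\ \log S_+\ \le\ C\min\{w,r^2\}+C\log(L/\varepsilon).\tag{3}$$

The theorem applies to each occupancy individually and to every choice of the additive values. Part (a) does not require weak interactions. Condition (2) allows a constant tolerance on expanders at every radius, and on every graph with an edge when $r^2\ge L$. It allows $\varepsilon=\varepsilon_0/L$ on every such graph at every radius.

**Why a small state yields small separators.** A small state contains a sum of three independent random vectors with substantial weight. This sum must have nearly the correct local conditional laws at all but $O(\log S_+)$ blocks. Otherwise a positive mixture of queries makes its mass exceed the true mass. Dependent neighbors with the correct local law must come from the same summand. The exceptional blocks therefore separate the graph. A query can test order $r^2$ blocks at once, which gives the other term in the minimum. Appendix C contains the proof.

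## 4 Learned dictionaries split along the original blocks

Let $\nu$ be the law of a key drawn from the expanded state in proportion to its weight. Fix $0<\tau\le\sigma/8$ and $0<\delta<1$.

Block $j$ of a vector $x$ is *off* if $x_j$ is farther than $\tau$ from $\mathcal C$. Its *code* is the index of the nearest codeword, with ties broken in a fixed way. Block $j$ is *active* in a random vector $A$ if

$$\Pr(\|A_j-A_j'\|>2\tau)>2\sqrt\delta,$$

where $A'$ is an independent copy.

**Theorem 2 (Rigidity for every occupancy).** *There is $c'=c'(\mathcal C,\tau,\delta)>0$ with the following property. Let $W$ be any nonzero occupancy, $u>0$ and $r\ge r_0$. Take an $\varepsilon$-composable positive state of size $S$ with $\varepsilon\le c'\min\{1,r^2u/L\}$. For every $I\subseteq[L]$ there are independent random vectors $A^1,A^2,A^3$, with sum $X^*$, and a set $D_0$ of at most $4u/\delta$ blocks such that:*

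1. *The law of $X^*$ is at most $4S\nu$ pointwise.*
2. *Each $j\notin D_0$ is off in $X^*$ with probability at most $\delta$, and is active in at most one summand.*
3. *Each summand has at most $|I|/2$ active blocks in $I\setminus D_0$.*

**Why quantization prevents a change of dictionary.** Tail probes determine the partition approximately. We build two positive mixtures of exponentials that agree on the codebook and have a strict gap elsewhere. Their products confine order $r^2$ blocks to the codebook simultaneously, with failure probability $O(\varepsilon)$. Two summands that both varied in one block would then produce a rectangle of codewords. Appendix B combines these facts with a random walk through the circuit.

## 5 Weak dependence has a mean-preserving decomposition

Conditioning on codes can also turn a Markov field into a mixture of products. It moves the mean key by order $\sqrt L$, however, and a query turns that shift into a mass factor $e^{\Omega(r\sqrt L)}$. The following mixture does not move the mean. Write $M_P(q)=\mathbb E_Pe^{q^\top k(a)}$.

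**Theorem 3 (Mean-preserving product mixture).** *Let $W$ be $\beta$-weak with $\beta\le\beta_0$. There is a random law $\mu_\omega$ with $\mathbb E\mu_\omega=\mu$ such that:*

1. *Each $\mu_\omega$ is a product of dictionaries on disjoint sets of blocks. The expected total number of rows is at most $(m+1)L$.*
2. *Each $\mu_\omega$ has the same single-code marginals as $\mu$.*
3. *For every $q$, $M_{\mu_\omega}(q)\le e^{(\beta/\beta_0)\|q\|^2}M_\mu(q)$.*

**From the mixture to a state.** No component can dominate the mass at a bounded query, so a sample of the components suffices. The state in Theorem 1(c) is thus a flat sum of products of dictionaries. Deeper circuits improve its exponent by at most a constant factor, apart from the logarithmic term in (3).

For weak Markov occupancy, $r^2$ is the largest score variance on the query ball, up to constants. Appendix D proves this along with the theorem.

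## 6 A separation from token caches

**Theorem 4 (Cost without reuse).** *For $\gamma$-Markov occupancy, $r\ge r_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\min\{L,r\sqrt L\}-C\ \le\ \log S_{\rm tok}\ \le\ C\min\{L,r\sqrt L\}+C\log(1/\varepsilon).$$

**A heavy token supplies the witness.** Some stored token has substantial weight and lies near the codebook in half of its blocks. A query aligned with it overestimates the mass (Appendix E.1). The stored keys, values and weights are arbitrary, so the bound covers clustering and learned tokens as well as eviction.

## 7 An exponential price for composition

**Theorem 5 (Standalone output, or one division).** *Let $W$ be $\beta_0$-weak and $0<\varepsilon\le1/2$. There are three positive states of size $(L/\varepsilon)^C$ with the following guarantees for every $q\in\mathbb R^{sL}$. The output of the first is within $\varepsilon$ of $N/Z$. The ratio of the partitions of the other two is within a factor $1\pm\varepsilon$ of $Z$.*

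Appendix E.2 obtains this from the standard correlation-decay recursion. Its role is to show that the cost in Theorem 1 comes from carrying the mass as the partition of a single positive state.

**Corollary 6 (Three costs for one cache).** *Take sign keys $x\in\{\pm1\}^L$, values $x/\sqrt L$, and $W(x)=\prod_{ij\in E}(1+\beta_0x_ix_j)$ on a family of cubic expanders. At a sufficiently small fixed tolerance and for $r_0\le r\le\sqrt L$, the optimal sizes are as follows.*

| Representation | Logarithm of size |
|---|---|
| Composable list of arbitrary tokens | $\Theta(r\sqrt L)$ |
| Composable positive state | $\Theta(r^2)+O(\log L)$ |
| Positive state for the standalone output | $O(\log L)$ |
| The same, made composable by a ratio for the mass | $O(\log L)$ |

*With probability at least $0.9$, the same bounds hold for an unweighted prefix of $n\ge e^{Cr\sqrt L}$ independent tokens drawn from $\mu$.*

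At constant radius, reuse reduces $e^{\Theta(\sqrt L)}$ tokens to polynomial size. At $r=\sqrt L$, we obtain $n$-token prefixes in dimension $\Theta(\log n)$ whose standalone output has a positive state of size $\operatorname{polylog}n$, while every composable positive state has size $n^{\Omega(1)}$. Here the output is $\nabla\log Z/\sqrt L$, so the exact output and the token count even determine the mass.

## 8 Related Work

**Composition and token approximation.** The composable dictionary interface and the two-tail probe used here are from Anonymous (2026). Jenkinson Alvarez (2026) also shows that continuation identifies the normalizer. Zweiger et al. (2026) fit weights and values to preserve mass and output. Liberty et al. (2026) and Chen et al. (2026) give nearly tight worst-case bounds that are exponential in the largest score. Usami et al. (2026) prove that a binary product cache needs $2^L$ synthetic tokens for exact standalone output, or for approximation on all of $\mathbb R^L$. Theorem 4 treats composition on a bounded ball.

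**Monotone circuits and treewidth.** Extracting a balanced product from a monotone circuit is classical (Valiant, 1980; Jerrum & Snir, 1982). Chattopadhyay et al. (2022) obtain strongly exponential exact bounds from expanders. Fomin et al. (2016) show that division can give exponential savings in exact computation. Amarilli et al. (2020) prove treewidth lower bounds for exact knowledge compilation, and Chandrasekaran et al. (2008) give conditional ones for inference. Martens & Medabalimi (2014) and Leland & Choi (2025) treat approximation of a distribution by circuits whose products use disjoint variables.

Theorem 1 assumes neither disjoint variables nor closeness of distributions. It uses only approximate partition values on a bounded set. Extension-complexity bounds also tolerate arbitrary real parameters (Hertrich & Loho, 2024), but they need a complicated key polytope. In Corollary 6 that polytope is a cube.

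**Probabilistic tools.** Theorem 2 is in the spirit of the stability theory for indecomposable laws (Linnik & Ostrovskii, 1977). For zero-field ferromagnets, the coupling of Edwards & Sokal (1988) is a mean-preserving product mixture. Theorem 3 needs no symmetry. Its proof uses the standard polymer induction (Gruber & Kunz, 1971) and Shearer's measure (Shearer, 1985; Scott & Sokal, 2005). The recursion behind Theorem 5 is due to Weitz (2006) and Gamarnik & Katz (2012).

## 9 Discussion

**Two sources of compression.** In the range of (3), a polynomial-size composable positive state exists at inverse-polynomial tolerance exactly when $\min\{w,r^2\}=O(\log L)$. Either the dependence has small separators, or the queries are too short to test much of it at once. Fitting new dictionaries adds no third possibility.

**The codebook condition cannot be dropped.** Use the four codewords $(\pm1,\pm1)/\sqrt2$ on a square grid. Couple first signs horizontally and second signs vertically. The treewidth is $\sqrt L$, but the occupancy is a product of chains and has an exact state of size $O(L)$.

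**A consequence for arithmetic circuits.** The proof of Theorem 1(a) uses only the partition, at queries that are bounded in each block. Hence a monotone arithmetic circuit needs size $2^{\Omega(L)}$ to approximate the Ising polynomial of Corollary 6 within a small constant relative error on a fixed box $[1/C,C]^L$. This remains true if monomials with real exponents are allowed as inputs. One division reduces the size to a polynomial.

**Scope of the conclusion.** The results concern a structured class of fixed caches in exact arithmetic. We do not claim that trained models produce Markov occupancies, and the constants are not practical. The lower bounds count gates of positive states, not bits of arbitrary encodings. We do not determine $S_+$ for strong interactions when $r^2<w$, or for tolerances outside (2).

## A Mass, sampling and test functions

### A.1 Composition controls positive tests

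Let $(\widehat Z,\widehat N)$ be $\varepsilon$-composable with $\varepsilon\le1/20$. At a query $q$, append a zero-key token of weight $Z(q)$ and value $z$ or $-z$, where $\|z\|=1$. The two true outputs differ by $z$. The two represented outputs differ by $2Zz/(\widehat Z+Z)$. Hence $|\widehat Z-Z|\le2\varepsilon(\widehat Z+Z)$, and so $|\widehat Z-Z|\le5\varepsilon Z$.

A *positive test* is a finite sum $F(x)=\sum_q\alpha_qe^{q^\top x}$ with $\alpha_q\ge0$ and $\|q\|\le r$. Since $\mathbb E_\nu e^{q^\top X}=\widehat Z(q)/\widehat Z(0)$, every positive test satisfies

$$|\mathbb E_\nu F(X)-\mathbb E_\mu F(k(a))|\le20\varepsilon\,\mathbb E_\mu F(k(a)).\tag{4}$$

Conversely, for $\varepsilon\le1$, the bounds

$$|\widehat Z-Z|\le\varepsilon Z/3,\qquad\|\widehat N-N\|\le\varepsilon Z/3\tag{5}$$

imply $\varepsilon$-composability. Indeed, if $o$ is the true combined output, then $\|o\|\le1$ and the error is $[\widehat N-N-o(\widehat Z-Z)]/(\widehat Z+Z_T)$.

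### A.2 Sampling a mixture

**Lemma 7.** *Suppose $\mu=\mathbb E\mu_\omega$ and $M_{\mu_\omega}\le KM_\mu$ on the query ball. Average $R\ge CK^2\varepsilon^{-2}L\log(2KrL/\varepsilon)$ independent components and rescale to mass $\sum W$. The result satisfies (5) on the ball with probability at least $0.9$.*

*Proof.* Let $f=1$, or let $f=z^\top v$ for a unit vector $z$ in the span of the values. The variable $\mathbb E_{\mu_\omega}[fe^{q^\top k}]/M_\mu(q)$ lies in $[-K,K]$ and is $2K\sqrt L$-Lipschitz in $q$.

Take an $\varepsilon/(100K\sqrt L)$-net of the query ball and a $1/2$-net of the directions $z$. The dimensions are at most $sL$ and $mL$. Hoeffding's inequality and a union bound give deviation at most $\varepsilon/20$ at every net point. Extending in $q$ adds at most $\varepsilon/25$. Extending in $z$ at most doubles the total. ∎

### A.3 Exponential sums adapted to the codebook

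**Lemma 8.** *There are a finite set $\Omega\subset\mathbb R^s$ containing $0$, and sums $g,h$ of the exponentials $e^{\omega^\top x}$, $\omega\in\Omega$, such that:*

1. *All coefficients of $g$ and $g+h$ are positive. On $\mathcal C$, $g=1$ and $h=0$.*
2. *We have $h\ge0$. For each $\tau>0$, $h/g$ has a positive lower bound on $\{x:\operatorname{dist}(x,\mathcal C)\ge\tau\}$.*
3. *Every function on $\mathcal C$ is the restriction of a real combination of these exponentials.*

*Proof.* Put $e_a(x)=\exp(t(c_a^\top x-1))$. The matrix $(e_a(c_b))$ tends to the identity as $t\to\infty$. Fix $t$ so that it is invertible and the solution of $\sum_a\alpha_ae_a=1$ on $\mathcal C$ is positive. Define

$$h_0(x)=\prod_{a=1}^m\sum_{i=1}^s\Bigl(\cosh\bigl(t\sqrt s\,(x_i-c_{a,i})\bigr)-1\Bigr).$$

This is nonnegative and vanishes exactly on $\mathcal C$. Its frequencies lie in $\Omega_0=t\sqrt s\,\{z\in\mathbb Z^s:\|z\|_1\le m\}$. Let $\Omega=\Omega_0\cup t\mathcal C$. Invertibility gives property 3.

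Set $g=\sum_a\alpha_a'e_a+t'\sum_{\omega\in\Omega_0}e^{\omega^\top x}$, choosing $\alpha'$ so that $g=1$ on $\mathcal C$. For small $t'>0$ the $\alpha'_a$ remain positive. Take $h$ to be a sufficiently small positive multiple of $h_0$. This gives property 1.

For large $x$, $h$ is at least a constant times $\exp(mt\sqrt s\|x\|_\infty)$, and $g$ is at most a constant times the same function. Compactness completes property 2. ∎

Put $\Lambda=\max_{\omega\in\Omega}\|\omega\|$ and take $r_0\ge\max\{1,\ 2\Lambda\sqrt{1+\Delta^2}\}$. Note that $\inf g>0$ because $0\in\Omega$.

## B Proof of Theorem 2

### B.1 Most blocks stay near the codebook

Let $t=\lfloor r^2/(4\Lambda^2)\rfloor\ge1$ and let $U$ be a set of at most $t$ blocks. Put

$$F(x)=\prod_{j\in U}g(x_j),\qquad F_+(x)=\prod_{j\in U}(g+h)(x_j).$$

The functions $F$, $F^2$ and $F_+$ are positive tests, and they equal one on every true key. By (4),

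$$\mathbb E_\nu(F-1)^2\le60\varepsilon,\qquad\mathbb E_\nu(F_+-F)\le40\varepsilon.$$

We always have $F_+\ge F$. If some block in $U$ is off, Lemma 8 gives $F_+-F\ge c_\tau F$ with $c_\tau>0$. Splitting on whether $F<1/2$ yields

$$\nu(\text{some block in }U\text{ is off})\le240\varepsilon+80\varepsilon/c_\tau=:C_\tau\varepsilon.\tag{6}$$

Now draw $U$ as $t$ independent uniform indices. It meets a given set of more than $u$ blocks with probability at least $1-e^{-tu/L}\ge\frac12\min\{1,tu/L\}$. Let $E$ be the set of keys with more than $u$ off blocks. Averaging (6) gives

$$\nu(E)\le2C_\tau\varepsilon\max\{1,L/(tu)\}\le\delta/4\tag{7}$$

when $c'$ is small enough.

### B.2 A block is active in at most one summand

Suppose $A,B,Y$ are independent and block $j$ of their sum is off with probability at most $\delta$. We claim that $j$ is not active in both $A$ and $B$.

Take independent copies $A'$ and $B'$. With probability at least $1-4\delta$, block $j$ is off in none of

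$$A+B+Y,\qquad A'+B'+Y,\qquad A'+B+Y,\qquad A+B'+Y.$$

The first two vectors have the same sum as the last two. The corresponding sums of codewords differ by at most $4\tau<\sigma$, so they are equal. By (1), the first code equals the third or the fourth. Hence $\|A_j-A'_j\|\le2\tau$ or $\|B_j-B'_j\|\le2\tau$. Independence gives

$$\Pr(\|A_j-A'_j\|>2\tau)\,\Pr(\|B_j-B'_j\|>2\tau)\le4\delta,$$

which proves the claim.

### B.3 A random walk finds a balanced sum

Let $X_\Gamma$ have the normalized key law of gate $\Gamma$. At a union it is a mixture of the input laws. At a product it is a sum of independent samples from the inputs. Call $\Gamma$ *large* if more than $|I|/2$ blocks of $I$ are active in $X_\Gamma$, and *small* otherwise. Leaves are small.

If the output gate is small, take $A^1\sim\nu$ and $A^2=A^3=0$. Otherwise walk down from the output through large gates.

- At a union, choose an input wire with its mixture probability. Stop if that input is small.
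- At a product, move to a fixed large input, and add an independent sample of the other input to a running sum $Y$. Stop if both inputs are small.

On stopping, add fresh samples from the one or two small inputs just reached. The total $X$ has law $\nu$. Given a segment of the walk ending at $\Gamma$, $X$ is distributed as $X_\Gamma+Y$ with independent summands.

The conditional probability of $X\in E$, given the wires followed so far, is a nonnegative martingale. By (7) and Doob's inequality, it stays at most $\delta/2$ with probability at least $1/2$. Call these walks good.

A walk ends at a union wire or a product gate, so there are at most $2S$ endings. Some ending occurs together with a good walk with probability at least $1/(4S)$. Condition on this event, which depends only on the wires followed.

Let $A^1,A^2$ be the final fresh samples, with $A^2=0$ at a union, and let $A^3=Y$. Given the walk they are independent, and the laws of $A^1,A^2$ depend only on the ending. They therefore remain independent under the conditioning. Their sum $X^*$ has law at most $4S\nu$, which is property 1.

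Let $\Gamma$ be the last large gate, and let $A^0$ be an independent copy of $X_\Gamma$. Nothing is added to $Y$ after the walk reaches $\Gamma$. Averaging the martingale bound at the end of the walk, and on arrival at $\Gamma$, gives

$$\Pr(X^*\in E)\le\delta/2,\qquad\Pr(A^0+A^3\in E)\le\delta/2.$$

### B.4 The exceptional blocks

Suppose a random vector lies in $E$ with probability at most $\delta/2$. A block that is off with probability above $\delta$ is then off outside $E$ with probability above $\delta/2$. There are at most $2u/\delta$ such blocks.

Let $D_0$ collect these blocks for $X^*$ and, if the output is large, for $A^0+A^3$. Property 2 follows from B.2.

The summands $A^1,A^2$ are zero or come from small gates. If the output is large, B.2 shows that a block of $I\setminus D_0$ active in $A^3$ is inactive in $A^0$. Fewer than $|I|/2$ blocks of $I$ are inactive in $A^0$. This proves property 3. ∎

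## C Proof of Theorem 1

We use two standard facts.

- A strictly positive Markov field is a product of functions on the cliques of its graph (Hammersley–Clifford; Lauritzen, 1996). In particular, the conditional law of any set of codes depends only on the neighbors of that set.
- Let $k\ge1$. Suppose every set $I$ of $2k+1$ vertices admits a set of at most $k$ vertices whose removal leaves at most $|I|/2$ vertices of $I$ in each component. Then the treewidth is at most $3k$ (Flum & Grohe, 2006, Section 11.2).

### C.1 Local defects

Set $\xi=\gamma^{2\Delta+1}/10$. Below we choose a constant $\theta$, and then small constants $\tau,\delta$. Put

$$u=\frac{\delta w}{24(1+\Delta^2)}.$$

For small $\varepsilon_0$, condition (2) permits Theorem 2. Apply it to an $\varepsilon$-composable state of size $S$ and any $I$ with $|I|\ge2$.

Let $B_j$ and $V_j$ be the graph balls of radii one and two about $j$, so $|V_j|\le1+\Delta^2$. Let $P_j$ be the law of the codes of $X^*$ on $V_j$. Form $\widetilde P_j$ by redrawing the codes in $B_j$ from their $\mu$-conditional law given those in $V_j\setminus B_j$. Call $j$ *defective* if $V_j\cap D_0=\emptyset$ and $\mathrm{TV}(P_j,\widetilde P_j)>\xi$.

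For defective $j$, let $f$ be the indicator of $\{P_j>\widetilde P_j\}$, and put

$$\psi_j=f-\mathbb E_\mu[f\mid\text{codes outside }B_j].$$

This function depends only on $V_j$. It satisfies $|\psi_j|\le1$ and $\mathbb E_{P_j}\psi_j>\xi$.

### C.2 There are few defects

By the tensor product of Lemma 8(3), $\psi_j$ extends to an exponential sum $\widetilde\psi_j$ with frequencies in $\Omega^{V_j}$ and uniformly bounded coefficients. Choose $\theta\le\xi/4$ so small that every coefficient of

$$F_j(x)=\prod_{i\in V_j}g(x_i)+\theta\widetilde\psi_j(x)$$

is at least half the corresponding coefficient of $\prod_{i\in V_j}g(x_i)$.

Then $F_j\ge c$ everywhere, and $F_j=1+\theta\psi_j$ on codewords. Also, $\log F_j$ is $C$-Lipschitz where all blocks of $V_j$ have norm at most two. These constants do not depend on $\tau$ or $\delta$. Some block of $V_j$ is off in $X^*$ with probability at most $(1+\Delta^2)\delta$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

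$$\mathbb E\log F_j(X^*)\ge\theta\xi-\theta^2-C(\tau+\delta)\ge\theta\xi/2\tag{8}$$

for small $\tau,\delta$. We also require $6(\Delta+1)\sqrt\delta\le\xi$.

Let $k_*=\lfloor r^2/(\Lambda^2(1+\Delta^2))\rfloor\ge cr^2$. Take $k\le k_*$ defective vertices with disjoint balls $V_j$. The product $F$ of their functions $F_j$ is a positive test.

Its $\mu$-mean is one. Indeed, conditioning on all codes outside one $B_j$ fixes the other factors and gives $F_j$ mean one, and we can remove the factors one at a time. Jensen's inequality, (8), Theorem 2(1) and (4) now give

$$e^{k\theta\xi/2}\le\mathbb EF(X^*)\le4S\,\mathbb E_\nu F\le8S.$$

If $k=k_*$ is possible for some $I$, then $8S\ge e^{cr^2}$ and (a) follows. Otherwise every such family has at most $C\log(8S)$ members. Each ball meets at most $(\Delta+1)^4$ balls, so there are at most $C\log(8S)$ defective vertices.

### C.3 The defects form a separator

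Let $D$ consist of the defective vertices and all $j$ with $V_j\cap D_0\ne\emptyset$. Then

$$|D|\le C\log(8S)+(1+\Delta^2)\,4u/\delta=C\log(8S)+w/6.\tag{9}$$

We claim that adjacent vertices $i,j\notin D$ are active in a common summand.

Suppose not. Assign each block $l\in B_j$ an owner $o(l)\in\{1,2,3\}$, namely the summand in which it is active if there is one. The remaining owners can be chosen so that $o(i)\ne o(j)$.

For $o=1,2,3$, let $X^{(o)}$ be $A^o$ plus fresh copies of the other two summands. These three vectors are independent, and each has the law of $X^*$. Except with probability $4\sqrt\delta+2\delta$, the blocks $X^*_l$ and $X^{(o(l))}_l$ are within $4\tau$ of each other and neither is off. Their codes then agree, since $6\tau<\sigma$.

Thus the codes of $X^*$ on $B_j$ are within total variation $\xi$ of a law $Q$ under which groups with different owners are independent. Since $j\notin D$, the marginal $\widetilde P$ of $\widetilde P_j$ on $B_j$ satisfies $\mathrm{TV}(\widetilde P,Q)\le2\xi$.

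Choose configurations $y,y'$ of the neighbors of $j$ that differ only at $i$, and a symbol $b$, with $\mu(b\mid y)-\mu(b\mid y')\ge\gamma$. For a law $P$ on $B_j$, set

$$\Phi(P)=P(b,y)P(y')-P(b,y')P(y).$$

Independence of the groups gives $\Phi(Q)=0$. Under $\widetilde P$, the conditional law of code $j$ given its neighbors is that of $\mu$. By the chain rule, every neighbor configuration has probability at least $\gamma^\Delta$. Hence $\Phi(\widetilde P)\ge\gamma^{2\Delta+1}=10\xi$. But

$$|\Phi(\widetilde P)-\Phi(Q)|\le4\,\mathrm{TV}(\widetilde P,Q)\le8\xi.$$

This contradiction proves the claim.

By the claim and Theorem 2(2), every component of $G-D$ with at least two vertices lies in the active set of a single summand. By Theorem 2(3), it contains at most $|I|/2$ vertices of $I$. A singleton component does too, since $|I|\ge2$. As $I$ was arbitrary, (9) and the separator criterion give $w\le C\log(8S)+w/2$. This proves (a).

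### C.4 The upper bounds

For (b), factor $W$ over cliques and eliminate the codes in an order of width $w$. Eliminating $j$ creates a table indexed by at most $w$ codes. Each entry is a union over $a_j$ of products of earlier table entries with one leaf. That leaf has $c_{a_j}$ in key block $j$ and zeros elsewhere. Its value is $y_j(a_j)$, and its weight is the product of the unused clique factors containing $j$. Each of the $L$ tables is consumed once. There are therefore at most $Lm^{w+1}$ gates of each of the three kinds.

For (c), apply Lemma 7 to Theorem 3 with $K=e^{\beta r^2/\beta_0}$. By Markov's inequality, the $R$ sampled components have at most $10(m+1)LR$ rows with probability at least $0.9$. Some sample satisfies both this bound and (5). Its circuit has at most twice as many gates as rows. ∎

## D Proof of Theorem 3

### D.1 The cumulant expansion

Let $\pi_j$ be the marginals of $\mu$, and let $\pi$ be their product. For $x\in[m]^L$, put $Y_j=\mathbf 1\{a_j=x_j\}/\pi_j(x_j)$. Let $\kappa_B(x_B)$ be the joint cumulant of $(Y_j)_{j\in B}$. It is the coefficient of $\prod_{j\in B}z_j$ in $\log\mathbb E_\mu\prod_{j\in B}(1+z_jY_j)$.

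A *packing* is a family of disjoint subsets of $[L]$, each of size at least two. Singleton cumulants equal one, so the moment–cumulant formula gives

$$\mu(x)=\pi(x)\sum_{\text{packings }\omega}\ \prod_{B\in\omega}\kappa_B(x_B).\tag{10}$$

Averaging $Y_j$ over $x_j\sim\pi_j$ gives the constant one. By multilinearity,

$$\sum_{x_j}\pi_j(x_j)\kappa_B(x_B)=0\qquad(j\in B,\ |B|\ge2).\tag{11}$$

Let $\ell(B)$ be the least number of edges in a connected subgraph of $G$ containing $B$, or $\infty$ if there is none. A given vertex lies in at most $\Delta^{2\ell}$ connected subgraphs with $\ell$ edges, because each is traced by a closed walk of length $2\ell$.

**Lemma 9.** *With $\beta_1=1/(20\Delta^2)$, every $B$ with $|B|\ge2$ satisfies $|\kappa_B|\le6^{|B|}(\beta/\beta_1)^{\ell(B)}$.*

*Proof.* First take complex measures $\eta_j$ on $[m]$, each of total mass one and $\ell_1$-norm at most two. Take complex edge functions with $|\phi'_e|\le\beta_1$, and set

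$$\Xi(U)=\int\prod_{e\subseteq U}(1+\phi'_e)\prod_{j\in U}d\eta_j.$$

We show by induction on $|U|$ that $|\Xi(U)/\Xi(U-j)-1|\le1/2$ for $j\in U$. Expand the product, and group terms by the connected set $H$ of chosen edges that meets $j$:

$$\Xi(U)-\Xi(U-j)=\sum_H\Xi(U\setminus V(H))\int\prod_{e\in H}\phi'_e\prod_{i\in V(H)}d\eta_i.$$

If $H$ has $\ell$ edges, the integral has modulus at most $2^{\ell+1}\beta_1^\ell$. Induction gives $|\Xi(U\setminus V(H))|\le2^\ell|\Xi(U-j)|$. The relative change is therefore at most $2\sum_{\ell\ge1}(4\Delta^2\beta_1)^\ell=1/2$.

Now normalize each $\lambda_j$ to a probability vector. Since $\pi_j\ge((1-\beta)/(1+\beta))^\Delta\lambda_j\ge\lambda_j/2$, we have $0\le\mathbb E_{\lambda_j}Y_j\le2$. Let $|z_j|\le1/6$, with $z_j=0$ outside $B$, and let $|\zeta_e|\le\beta_1/\beta$. Then

$$\eta_j=\frac{\lambda_j(1+z_jY_j)}{1+z_j\mathbb E_{\lambda_j}Y_j},\qquad\phi'_e=\zeta_e\phi_e$$

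meet the hypotheses above. Fix $j\in B$. The function $\log(\Xi([L])/\Xi([L]-j))$ is analytic in $(z,\zeta)$ and has modulus at most $\log2$. By Cauchy's estimate, its coefficient $K(\zeta)$ at $\prod_{i\in B}z_i$ has modulus at most $6^{|B|}$.

We have $K(\mathbf 1)=\kappa_B$. The logarithms defining the two differ only by terms that do not depend on all of the variables $z_i$, $i\in B$.

If the support of $\zeta$ does not connect $B$, then $\Xi$ factors over components and $K(\zeta)=0$. Every Taylor monomial of $K$ therefore has degree at least $\ell(B)$. The Schwarz lemma along the diagonal $\zeta_e=\zeta$ gives the claim. ∎

### D.2 Turning the expansion into a positive mixture

For $|B|\ge2$ put $p_B=(4m^2\Delta^2)^{-\ell(B)}$. Discard sets with $\ell(B)=\infty$, since their cumulants vanish. At most $(2\Delta^2)^\ell$ sets containing $j$ have $\ell(B)=\ell$, and each has $|B|\le\ell+1\le2\ell$. With Lemma 9, this gives

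$$\sum_{B\ni j}p_Bm^{|B|}\le1,\qquad\frac{|\kappa_B|}{p_B}\le\chi:=\frac{\beta}{2\beta_0}\le\frac12.\tag{12}$$

Let $\Psi(U)$ be the sum of $\prod_{B\in\omega}(-p_B)$ over packings $\omega$ inside $U$. For $j\in U$,

$$\Psi(U)=\Psi(U-j)-\sum_{j\in B\subseteq U}p_B\Psi(U\setminus B).$$

We claim $\Psi(U)\ge\Psi(U-j)/2>0$. By induction, $\Psi(U\setminus B)\le2^{|B|-1}\Psi(U-j)$, and the first bound in (12) completes the step.

Define

$$\Pr(\omega)=\Psi\Bigl([L]\setminus\bigcup_{B\in\omega}B\Bigr)\prod_{B\in\omega}p_B\ \ge0.$$

Expanding $\Psi$ and cancelling the alternating sums gives $\sum_{\omega\supseteq\omega_0}\Pr(\omega)=\prod_{B\in\omega_0}p_B$ for every packing $\omega_0$. The case $\omega_0=\emptyset$ shows that this is a probability law. Set

$$\mu_\omega(x)=\pi(x)\prod_{B\in\omega}\bigl(1+\kappa_B(x_B)/p_B\bigr).$$

By (11) and (12), this is a probability law with marginals $\pi_j$. Expanding the product and using (10) gives $\mathbb E\mu_\omega=\mu$.

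The law $\mu_\omega$ uses $m^{|B|}$ rows for each $B\in\omega$ and $m$ rows for each uncovered block. By (12), the expected total is at most $(m+1)L$.

### D.3 No component dominates

Let $\pi_j^q(b)\propto\pi_j(b)e^{q_j^\top c_b}$. Along the path from $0$ to $q_j$, the derivative of this law has $\ell_1$-norm equal to a mean absolute deviation of $q_j^\top c_b$. Hence $\|\pi_j^q-\pi_j\|_1\le\|q_j\|$. We have

$$\frac{M_{\mu_\omega}(q)}{M_\pi(q)}=\prod_{B\in\omega}(1+t_B),\qquad t_B=\frac{\mathbb E_{\pi^q}\kappa_B}{p_B}.$$

Take distinct $i,j\in B$. By (11), we may replace $\pi^q_i$ and $\pi^q_j$ in this expectation by $\pi_i^q-\pi_i$ and $\pi_j^q-\pi_j$. Therefore

$$|t_B|\le\chi\min\{1,\ \|q_i\|\|q_j\|\}.$$

The sets in $\omega$ are disjoint, and $|\log(1+t)|\le2|t|$ for $|t|\le1/2$. It follows that

$$|\log M_{\mu_\omega}(q)-\log M_\pi(q)|\le\chi\|q\|^2.$$

Averaging gives the same bound for $M_\mu$. Combining the two bounds proves property 3. ∎

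Expanding the bound for $M_\mu$ at zero gives $\operatorname{Var}_\mu(q^\top k)\le(1+2\chi)\|q\|^2$. For $\gamma$-Markov occupancy, a query along $c_1-c_2$ in one block has variance at least $c\|q\|^2$. This is the variance statement in Section 5.

## E Token caches and standalone states

### E.1 Proof of Theorem 4

For the upper bound, either keep all $m^L$ tokens or apply Lemma 7 to point masses with $K=e^{2r\sqrt L}$.

For the lower bound, take $\tau=\gamma\sigma^2/12$ and a composable list of $S$ tokens. By (6), each block is off with probability at most $C_\tau\varepsilon\le1/4$. At least half of the mass therefore lies on keys with at most $L/2$ off blocks. One such key $x$ has $\nu(x)\ge1/(2S)$.

Let $J$ be the set of its blocks that are not off, and let $b_j$ be their codes. Put $t=\min\{1,r/\sqrt L\}$. Choose $q_j=tc_{b_j}$ on $J$ and $q_j=0$ elsewhere. Then $q^\top x\ge t(1-\tau)|J|$.

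Reveal the true codes in order. Given the earlier codes, $a_j\ne b_j$ with probability at least $\gamma$. In that case $c_{b_j}^\top c_{a_j}\le1-\sigma^2/2$. Since $1-e^{-y}\ge y/3$ on $[0,2]$,

$$M_\mu(q)\le\exp\bigl(t|J|(1-\gamma\sigma^2/6)\bigr).$$

By (4), $\nu(x)e^{q^\top x}\le2M_\mu(q)$. Hence $4S\ge\exp(\gamma\sigma^2tL/24)$. ∎

### E.2 Proof of Theorem 5

**The recursion.** Consider the field on an induced subgraph, with vertex weights $u_j(b)$ that are positive constants times $e^{q_j^\top c_b}$. Each such weight is the partition of a leaf. Put $J_{ji}=1+\phi_{ji}$ and $R_j(b)=\Pr(a_j=b)/\Pr(a_j=1)$.

Let $i_1,\dots,i_k$ be the neighbors of $j$. Define model $(b,l)$ by deleting $j$ and changing the neighbors' weights. Multiply the weight of each neighbor $i$ before $i_l$ by $J_{ji}(b,\cdot)$, and that of each neighbor after $i_l$ by $J_{ji}(1,\cdot)$. Changing one edge factor at a time from $J(1,\cdot)$ to $J(b,\cdot)$ gives the telescoping identity

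$$R_j(b)=\frac{u_j(b)}{u_j(1)}\prod_{l=1}^k\frac{\sum_{b'}J_{ji_l}(b,b')\,R^{(b,l)}_{i_l}(b')}{\sum_{b'}J_{ji_l}(1,b')\,R^{(b,l)}_{i_l}(b')}.$$

The logarithm of each factor in the product has modulus at most $3\beta_0$. Its gradient in the variables $\log R(b')$ is a difference of two probability vectors whose entrywise ratios are at most $((1+\beta_0)/(1-\beta_0))^2$. The gradient therefore has $\ell_1$-norm at most $5\beta_0$.

Since $5\beta_0\Delta\le1/2$, replacing the product by one at depth $H$ changes $\log R_j(b)$ by at most $2^{-H}$, for every $q$. The truncated recursion uses $O((m\Delta)^H)$ additions, multiplications and divisions. Take $H=\lceil\log_2(CL/\varepsilon)\rceil$.

**The mass.** Let $R'_j$ be the ratios with codes $1,\dots,j-1$ pinned to symbol 1. Pinning only deletes vertices and changes vertex weights. The chain rule gives

$$Z(q)=W(\mathbf 1)e^{q^\top k(\mathbf 1)}\prod_j\sum_bR'_j(b).$$

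The truncated ratios approximate this within a factor $e^{\pm L2^{-H}}$. Represent every intermediate quantity as a ratio of partitions of two zero-valued positive states. Each arithmetic operation costs at most four gates. This gives the two states for the mass.

**The output.** For each $j$, put the truncated ratios $R_j(b)$ over a common denominator. Their numerators are zero-valued positive states $\Gamma_{j,b}$. Multiply $\Gamma_{j,b}$ by a leaf of weight one, key zero and value $y_j(b)$. Take the union over $b$ and then the product over $j$.

A product gate adds standalone outputs. The result is therefore $\sum_{j,b}\widehat P_j(b)y_j(b)$, where $\widehat P_j$ is the approximate marginal of code $j$ under the attention distribution. The true output is the same sum with the true marginals. Each marginal has $\ell_1$ error $O(2^{-H})$, and $\|y_j(b)-y_j(1)\|\le2$. The total error is at most $\varepsilon$. ∎

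### E.3 Proof of Corollary 6

The occupancy is $\beta_0$-weak. Flipping any neighbor strictly changes the conditional law of a sign, and there are finitely many neighbor configurations. The occupancy is thus $\gamma$-Markov for a constant $\gamma>0$. Cubic expanders have treewidth $\Theta(L)$, so (2) allows a constant tolerance.

Theorems 4, 1 and 5 give the first three rows. For the fourth, apply Theorem 5 with tolerance $\varepsilon/9$. Use the ratio as $\widehat Z$, and the ratio times the approximate output as $\widehat N$. These satisfy (5).

Finally, apply Lemma 7 to point masses with tolerance $\varepsilon/2$. With probability at least $0.9$, the sampled prefix and the occupancy $n\mu$ have combined outputs within $\varepsilon/2$ for every admissible query and tail. Each bound then transfers with a constant-factor change in tolerance. ∎
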